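# A Densification Law for Activity Detection in Cell-Free Massive MIMO Networks with More Than $L^2$ Users

Claude

*Autonomous unpublished manuscript*

**Abstract**—Adding access points (APs) to a cell-free massive MIMO network improves activity detection. In this paper, we determine how many single-antenna APs are needed in a fixed area when the number of users $N$ exceeds the square of the pilot length $L$. We assume Rayleigh fading, known large-scale fading and a fixed activity probability, and we measure the error probability per user. First, for Gaussian pilots and network sizes polynomial in $L$, we prove an asymptotically exact formula for the mutual information between the activities and the signals of all APs. It holds for every large-scale fading matrix under which each user is weak at each AP and a spectral tail condition is met. We then consider stationary networks on a torus with bounded gains, a power-law spatial spectrum and $N\gg L^2\log L$. Here optimal joint detection decouples into scalar Gaussian channels, outside a countable set of normalized AP densities, and the error probability jumps to zero at an explicit number of APs. For the path loss $\min(d^{-\alpha},d_0^{-\alpha})$ with $\alpha>2$, this number is an explicit constant times $N^{7/2}/L^5$. Finally, in a circular area of radius larger than $d_0$, the same order is necessary and sufficient for all $2\le L\le\sqrt N$. Below this order, no choice of pilots, powers or detector beats guessing asymptotically. Above it, an explicit distributed detector succeeds.

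## I. Introduction

A network with massive connectivity serves many users, only some of which transmit in a given coherence interval. The receiver must identify them from pilots that are too short to be orthogonal. Cell-free massive MIMO approaches this activity detection problem by spreading antennas over the service area. A basic design question is how many users can be supported with $M$ APs and $L$ pilot symbols.

When $N$ is proportional to $L$, the problem has been analyzed through approximate message passing (AMP). Co-located arrays are treated in [2], and likelihood ratios from separate APs are fused in [3]. The authors in [4] rigorously analyze a centralized AMP algorithm with fixed numbers of antennas and user classes. Its optimality is conditional on replica symmetry.

Covariance-based detection supports larger loads. It is shown in [5] that a co-located array identifies on the order of $L^2$ active users, up to logarithmic factors. This is the dimension of one covariance matrix. The same law per cell was conjectured for cooperating cells in [6] and proved in [7], and algorithms for cell-free networks are developed in [8]. These guarantees do not cover $N\gg L^2$ users in one fixed area, where all gains are within a constant factor of each other.

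Exact optimal performance is known for a related problem, linear estimation with an i.i.d. Gaussian matrix. The replica predictions of [9], [10] for that model were proved in [11], [12].

Our starting point is the work of Guo and Gursoy [1], who consider single-antenna APs in a circular area with bounded path loss. Assuming replica symmetry and independent effective noises, they process each AP separately. They conclude that centralized and distributed detection both become error-free as $M\to\infty$ with $N/L$ fixed. Joint processing of all APs is examined only numerically, and the growth of $M$ required by a growing load is not determined.

In this paper, we analyze optimal joint processing as $M$ and $N/L$ grow together. Our contributions are as follows:

- We determine the mutual information of an overloaded network to within $o(N)$, for Gaussian pilots, polynomial sizes and any large-scale fading matrix satisfying two explicit conditions (Theorem 1). The rank of this matrix may grow, and replica symmetry is not assumed.
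- For stationary networks with bounded gains, a power-law spectrum and $N\gg L^2\log L$, we obtain a decoupling principle, the minimum error probability and a sharp threshold on $M$ (Theorem 2). We evaluate the threshold for the path loss of [1] with wrap-around.
- For the circular network of [1] with $2\le L\le\sqrt N$, we show that the required number of APs has order $N^{7/2}/L^5$ (Theorem 3). The converse allows location-aware pilots and arbitrary powers. In this range, the supportable population therefore grows as $L^{10/7}M^{2/7}$.

Section II gives the system model, and Section III collects known tools. The mutual information is derived in Section IV. Sections V and VI treat stationary and circular networks. Section VII discusses other propagation laws, and Section VIII concludes the paper.

## II. System Model

The activities $a_1,\dots,a_N$ are i.i.d. Bernoulli$(\lambda)$, with $\lambda\in(0,1)$ fixed. The $j$th AP receives
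$$y_j=\sum_{i=1}^N a_i\beta_{ij}^{1/2}h_{ij}\phi_i+n_j\in\mathbb C^L,\qquad j=1,\dots,M,\tag{1}$$
where $h_{ij}\sim\mathcal{CN}(0,1)$ and $n_j\sim\mathcal{CN}(0,\sigma_0^2I)$ are independent and $\sigma_0^2>0$ is fixed. Unless stated otherwise, the pilots $\phi_i\sim\mathcal{CN}(0,I/L)$ are i.i.d. The central processing unit (CPU) knows $\Phi=[\phi_1\cdots\phi_N]$ and all $\beta_{ij}$. Given $a$, the columns of $Y=[y_1\cdots y_M]$ are independent Gaussian vectors with covariances
$$\Sigma_j(a)=\sigma_0^2I+\sum_i a_i\beta_{ij}\phi_i\phi_i^H .$$

Mutual informations are in nats and are conditional on the pilots and the geometry. We write $P_{\rm err}$ for the minimum of $N^{-1}\sum_iP(\hat a_i\ne a_i)$ over all detectors.

Define
$$\tau_j=\sigma_0^2+\frac\lambda L\sum_i\beta_{ij},\qquad v_{ij}=\frac{\beta_{ij}}{\tau_j}.$$
Thus $v_{ij}$ is the nominal matched-filter SINR of user $i$ at AP $j$. With $v_i=(v_{ij})_j\in\mathbb R^M$ and $V=[v_1\cdots v_N]$, let
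$$\psi(e)=\log\det\Big(I+L^{-2}\sum_ie_iv_iv_i^T\Big),\qquad e\in[0,1]^N.\tag{2}$$
This function is concave and nondecreasing, and $\psi(0)=0$.

For matrices, $\|\cdot\|$ is the operator norm and $\operatorname{off}(\cdot)$ sets the diagonal to zero. The all-ones vector is $\mathbf 1$. Constants $C$ do not depend on $L,M,N$.

**Remark 1:** We study activity detection only, and the criterion is the error per user rather than exact recovery of the active set. Our results assume exact knowledge of the $\beta_{ij}$.

## III. Preliminaries

### A. The Scalar Channel

For later use, we allow the CPU to see side information $\omega=(\omega_i)$. It is obtained by passing each $a_i$ independently through a fixed channel with finitely many outputs, and it may be void. With $z\sim\mathcal N(0,1)$, define
$$\mathsf I(s)=I(a_1;\sqrt s\,a_1+z,\ \omega_1),\qquad \mathsf J(e)=\sup_{s\ge0}\{\mathsf I(s)-se/2\}.$$
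The I-MMSE identity [13] states that the derivative of the mutual information with respect to the SNR of a real Gaussian observation is half the MMSE of its input. It remains valid under conditioning. Hence $\mathsf I$ is concave, and
$$\mathsf I(s)=\min_{e\in[0,1]}\{\mathsf J(e)+se/2\},\tag{3}$$
with the minimum attained at $e=2\mathsf I'(s)$. We put $\mathsf I(\infty)=h_2(\lambda)$, the binary entropy.

### B. Known Inequalities

**Property 1** *[Standard tools]:* Let $G$ be a standard real Gaussian vector.

(a) (Log-Sobolev [14].) A law with density $f$ relative to the law of $G$ has relative entropy at most $\frac12E_f\|\nabla\log f\|^2$.

(b) (Maurey–Pisier [15].) For smooth functions $F_1,\dots,F_n$ of $G$,
$$E\max_k(F_k-EF_k)\le C\sqrt{\log n}\;E\max_k\|\nabla F_k\|.$$

(c) (Talagrand [14].) A convex $K$-Lipschitz function of independent $[0,1]$-valued variables is sub-Gaussian with variance proxy $CK^2$.

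(d) (Sudakov [16].) A set $\mathcal F$ has an $r$-net of log-cardinality at most $Cr^{-2}(E\sup_{f\in\mathcal F}f\cdot G)^2$.

(e) ([17], [18].) For independent positive semidefinite $d\times d$ matrices $X_k$,
$$\Big(E\big\|\textstyle\sum X_k\big\|^2\Big)^{1/2}\le C\big\|\sum EX_k\big\|+C\log(2d)\,\big(E\max_k\|X_k\|^2\big)^{1/2}.$$
If $\|\sum EX_k\|\le1$, $\|X_k\|\le\varrho$ and $\varrho\log(2d)\to0$, then $\|\sum(X_k-EX_k)\|\to0$ in probability.

(f) (Golden–Thompson [19].) For Hermitian $A,B$, $\operatorname{tr}\exp(A+B)\le\operatorname{tr}(\exp A\exp B)$.

We also use the Bernstein and bounded-differences inequalities [14], and symmetrization and contraction [16].

## IV. Mutual Information in Overloaded Cell-Free Networks

**Theorem 1** *[Mutual Information for General Large-Scale Fading]:* Let $L\to\infty$, with $N\ge L$ and $M,N\le L^{C_0}$ for a fixed $C_0$. Let the pilots be Gaussian and the $\beta_{ij}\ge0$ be deterministic. Assume that

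(A1) $\max_{i,j}v_{ij}\to0$;

(A2) $\lim_{\epsilon\downarrow0}\limsup_{L\to\infty}L^2\psi(\epsilon\mathbf 1)/N=0$.

Then
$$I(a;Y,\omega)=\min_{e\in[0,1]^N}\Big\{\sum_i\mathsf J(e_i)+\frac{L^2}2\psi(e)\Big\}+o(N).\tag{4}$$

**Remark 2:** Condition (A1) says that each user is weak at each single AP. Condition (A2) says that spatial modes of diverging strength carry $o(N)$ nats. It holds, for example, if $\sum_i\|v_i\|^2=O(N)$. Multi-antenna APs with independent fading are included by repeating an AP.

The proof occupies this section. As in [11], we add measurements successively. The lower bound uses a contact-point argument in the spirit of the Hamilton–Jacobi method [20], and a small perturbation in the spirit of [21]. The difficulty here is that the order parameter $e$ has growing dimension.

### A. Reduction to a Gaussian Network

Let $\Xi_j$ be independent standard Gaussian elements of the space of Hermitian matrices with inner product $\operatorname{tr}(AB)$. Define
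$$Z_j=\sum_ia_iv_{ij}\phi_i\phi_i^H+\Xi_j .$$

**Property 2** *[Gaussian Equivalence]:* Under (A1), $I(a;Y,\omega)=I(a;Z,\omega)+o(N)$.

*Proof:* Let $S(a)$ be block diagonal with blocks
$$\Sigma_j(a)/\tau_j-I=\sum_iv_{ij}(a_i\phi_i\phi_i^H-\lambda I/L).$$
We have $\sum_iv_{ij}\le L/\lambda$. Apply Bernstein's inequality on a net of the unit sphere of $\mathbb C^L$, with a union bound over $j$. This gives $\|S(a)\|\le\eta:=C(\max v_{ij})^{1/2}$ with probability tending to one. Conditioning on this event changes both informations by $o(N)$.

Fix $\Phi$, $\omega$ and the true $a$, and let $\pi$ be the conditioned prior given $\Phi,\omega$. Then $\pi_{a'}/\pi_a\le e^{CN}$. In each model, the information given $\omega$ is the average of $-\log\sum_{a'}\pi_{a'}e^{l_{a'}}$, where $l_{a'}$ is the log-likelihood ratio of $a'$ to $a$. Put
$$\Delta_{a'}=S(a')-S(a),\qquad B_{a'}=I-(I+S(a))^{1/2}(I+S(a'))^{-1}(I+S(a))^{1/2}.$$
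Then $\|B_{a'}\|\le C\eta$ and $\|B_{a'}-\Delta_{a'}\|_F\le C\eta\|\Delta_{a'}\|_F$. With $x\sim\mathcal{CN}(0,I)$, the two log-likelihood ratios are
$$x^HB_{a'}x+\log\det(I-B_{a'})\qquad\text{and}\qquad\langle\Xi,\Delta_{a'}\rangle-\tfrac12\|\Delta_{a'}\|_F^2 .$$

In both models, $Ee^{l_{a'}/2}\le\exp(-\|\Delta_{a'}\|_F^2/10)$ for small $\eta$. Since $l_a=0$ and $\log(1+u)\le\sqrt u$, deleting all $a'$ with $\|\Delta_{a'}\|_F^2>C_1N$ changes the expected logarithm by $o(1)$ when $C_1$ is large.

For the remaining $a'$, the first ratio equals $X_{a'}-\frac12\|\Delta_{a'}\|_F^2+O(\eta N)$, where $X_{a'}=x^HB_{a'}x-\operatorname{tr}B_{a'}$. Put $G_{a'}=\langle\Xi,\Delta_{a'}\rangle$ and
$$F(u)=\log\sum_{a'}\pi_{a'}\exp\big(u_{a'}-\tfrac12\|\Delta_{a'}\|_F^2\big).$$
Gaussian integration by parts, as in the comparison method of [22], gives
$$\frac d{dt}EF(\sqrt tX+\sqrt{1-t}\,G)=\frac12E\sum_{a',a''}\partial^2_{a'a''}F\cdot\big[\operatorname{Re}x^HB_{a'}B_{a''}x-\operatorname{tr}\Delta_{a'}\Delta_{a''}\big].$$
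Here $\sum|\partial^2_{a'a''}F|\le2$. Each bracket has mean $O(\eta N)$. Also $\|B_{a'}B_{a''}\|_F\le C\eta\sqrt N$ and $\|B_{a'}B_{a''}\|\le C\eta^2$. By Bernstein's inequality, the expected maximum modulus of the at most $4^N$ brackets is $O(\eta N)=o(N)$. ∎

We next simplify the Gaussian network. An orthogonal transformation of the AP index preserves its information and $\psi$. We may therefore take the rows of $V$ orthogonal, with squared norms $L^2\mu_k$.

Given $\Phi$, each of the $L^2$ real coordinates of $Z_k$ has a variance whose mean is at most $1+\mu_k$. It therefore carries at most $\frac12\log(1+\mu_k)$ nats. By this bound and Fischer's determinant inequality, deleting the rows with $\mu_k>T$ changes the information and the minimum in (4) by at most
$$\frac{L^2}2\sum_{\mu_k>T}\log(1+\mu_k)\le L^2\psi(T^{-1/2}\mathbf 1).$$
By (A2), this is an arbitrarily small multiple of $N$.

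Concavity and (A2) also give $\psi(\mathbf 1)=O(N/L^2)$. So the diagonal entries of the $Z_k$ carry $O(N/L)$ nats, and after the deletion $\sum_i\|v_i\|^2=O(N)$. Finally, replacing one $v_i$ by zero changes the information and the minimum by at most $\log2$. We do this for the arbitrarily small fraction of users with large $\|v_i\|$.

It thus suffices to prove (4) for the off-diagonal entries of $Z$, assuming for some constant $T$ that
$$\|v_i\|^2\le T,\qquad\|V\|^2\le TL^2.\tag{5}$$
In particular, $0\le\partial_i\psi\le T/L^2$. Constants may now depend on $T$.

### B. Adding One Pilot Symbol

For $1\le\ell\le L$ and $s\in\mathbb R_+^N$, let $\mathcal D=\mathcal D_\ell(s)$ consist of:

- the side information $\omega$ and the first $\ell$ symbols of all pilots;
- the entries $(p,q)$ with $p<q\le\ell$ of all $Z_j$;
- the scalar observations $\sqrt{s_i}\,a_i+\mathcal N(0,1)$, with independent noises.

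Define
$$I_\ell(s)=I(a;\mathcal D),\quad m_i=E[a_i|\mathcal D],\quad \xi_i=(a_i-m_i)^2,\quad \bar e(s)=E\xi .$$
Then $\nabla I_\ell=\bar e/2$, and $\bar e$ is nonincreasing in $s$. We know that $I_1(s)=\sum_i\mathsf I(s_i)$, and we seek $I_L(0)$.

In the rest of this section, $\phi_i$ denotes the pilot truncated to $\ell$ symbols, and $w_i=v_i\otimes\phi_i$. Passing to $\ell+1$ reveals the conjugated new symbols $g\sim\mathcal{CN}(0,I_N/L)$ and
$$r=\sum_ia_ig_iw_i+z,\qquad z\sim\mathcal{CN}(0,I).$$
The increment $U_\ell(s)=I_{\ell+1}(s)-I_\ell(s)=I(a;r|\mathcal D,g)$ is nonincreasing in $s$. All estimates below are uniform in $\ell$.

**Property 3** *[Averaging over the Pilots]:*
$$E\sup_{e\in[0,1]^N}\Big|\log\det\Big(I+\frac1L\sum_ie_iw_iw_i^H\Big)-\ell\psi(e)\Big|\le CNL^{-3/2}.$$

*Proof:* Let $X=L^{-1}\sum e_iw_iw_i^H$ and $X_0=EX$, so that $\log\det(I+X_0)=\ell\psi(e)$. For any $P\succeq0$,
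$$\|I-(I+P)^{-1}\|_F^2\le\operatorname{tr}P.\tag{6}$$
The difference of the log-determinants is therefore at most
$$|\operatorname{tr}(X-X_0)|+(\operatorname{tr}X+\operatorname{tr}X_0)^{1/2}\|X-X_0\|_F .$$
The supremum of the first term has mean at most $TNL^{-3/2}$, and $E\sup_e\operatorname{tr}X\le TN/L$.

With $Q_i=w_iw_i^H-Ew_iw_i^H$, we have
$$L\sup_e\|X-X_0\|_F\le\sup_{\|B\|_F\le1}\sum_i|\langle B,Q_i\rangle|,$$
where $B$ is Hermitian. Let $B_{pq}$ be its $M\times M$ submatrix for the pilot coordinates $p,q$. By (5),
$$\sum_iE\langle B,Q_i\rangle^2=L^{-2}\sum_{p,q}\sum_i|v_i^TB_{pq}v_i|^2\le T^2 .$$
So for each $B$ the sum has mean at most $T\sqrt N$. By symmetrization and contraction, its largest deviation from the mean has second moment at most $C\sum_iE\|Q_i\|_F^2\le CN$. Hence $E\sup_e\|X-X_0\|_F^2\le CN/L^2$, and the Cauchy–Schwarz inequality finishes the proof. ∎

### C. Upper Bound

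Bound the entropy of $r$ given $(\mathcal D,g)$ by that of a Gaussian vector, and apply Jensen's inequality to $g$. Property 3 and concavity give
$$U_\ell(s)\le E\log\det\Big(I+\frac1L\sum_im_i(1-m_i)w_iw_i^H\Big)\le\ell\psi(\bar e(s))+CNL^{-3/2}.\tag{7}$$
In particular, $U_\ell\le CN/L$.

Fix $e$, and put $f=\nabla\psi(e)$, $n_\ell=\sum_{k=\ell}^{L-1}k$ and $s^\ell=2n_\ell f+u\mathbf 1$. We have $\psi(\bar e)\le\psi(e)+f\cdot(\bar e-e)$ and $I_\ell(s^\ell)-I_\ell(s^{\ell+1})\ge\ell f\cdot\bar e(s^\ell)$. Therefore
$$I_{\ell+1}(s^{\ell+1})-I_\ell(s^\ell)\le\ell[\psi(e)-f\cdot e]+\ell f\cdot[\bar e(s^{\ell+1})-\bar e(s^\ell)]+CNL^{-3/2}.$$

Average over $u\in[0,L^{-1/2}]$. Since $s^\ell\le s^{\ell+1}+(2T/L)\mathbf 1$ and $\bar e$ is monotone and bounded, the middle term averages to at most $CNL^{-3/2}$. Summing over $\ell$ yields
$$I_L(0)\le\sum_i[\mathsf I(2n_1f_i)-n_1f_ie_i]+n_1\psi(e)+o(N)\le\sum_i\mathsf J(e_i)+\frac{L^2}2\psi(e)+o(N).$$

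### D. Lower Bound

The first step is a conditional central limit theorem in relative entropy. Results of this kind appear in [11]. Here the dimension of $r$ grows, and we use the log-Sobolev inequality.

**Property 4** *[Value of a New Pilot Symbol]:* Let $\epsilon=L^{-1/2}$. If
$$\mathbf 1\cdot[\bar e(s)-\bar e(s+\epsilon\mathbf 1)]\le\sqrt\epsilon\,N,\tag{8}$$
then $U_\ell(s)\ge\ell E\psi(\xi)-o(N/L)$.

*Proof:* Let $\tilde r=\sum_i(a_i-m_i)g_iw_i+z$, and let $h$ denote differential entropy. Then
$$U_\ell(s)=h(\tilde r|\mathcal D,g)-h(z)\ge h(\tilde r|\mathcal D,a)-h(z)-I(g;\tilde r|\mathcal D).$$
Given $(\mathcal D,a)$, the vector $\tilde r$ is Gaussian. By Property 3, the entropy difference on the right is $\ell E\psi(\xi)+o(N/L)$. Property 1(a), applied to the posterior of $g$, gives
$$I(g;\tilde r|\mathcal D)\le\frac1L\sum_iE\big|E[(a_i-m_i)w_i^Hz\mid\mathcal D,g,r]\big|^2 .$$

Let $r'=\sum_ia_ig_iw_i+z'$ with an independent copy $z'$ of $z$, and put $m'=E[a|\mathcal D,g,r,r']$. In the inner expectation, we may replace $z$ by $z-z'=r-r'$ and then $a_i$ by $m_i'$. Since $E|w_i^H(z-z')|^4\le C$ and $|m'_i-m_i|\le1$, it follows that
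$$I(g;\tilde r|\mathcal D)\le\frac CL\big(NE\|m'-m\|^2\big)^{1/2}.$$

Let $O=\sqrt\epsilon\,a+\mathcal N(0,I)$ be a fresh observation. The I-MMSE identity and the chain rule give
$$\frac\epsilon2E\|a-m'\|^2\ge I(a;O|\mathcal D,g,r,r')\ge I(a;O|\mathcal D)-2U_\ell(s)\ge\frac\epsilon2\mathbf 1\cdot\bar e(s+\epsilon\mathbf 1)-\frac{CN}L .$$
By (8), $E\|m'-m\|^2=\mathbf 1\cdot\bar e(s)-E\|a-m'\|^2=o(N)$. ∎

**Property 5** *[Error Profile at a Contact Point]:* Fix $\delta>0$. Let $s\in[0,T+1]^N$ and $e^*\in[0,1]^N$ satisfy, uniformly in $t\in\mathbb R_+^N$,
$$I_\ell(s+t)-I_\ell(s)\ge\tfrac12t\cdot e^*-\|t\|^2/(16\delta)-o(N).\tag{9}$$
Then $E\psi(\xi)\ge\psi(e^*)-o(N/L^2)$.

*Proof:* Let $\mathcal F=\{L^2\nabla\psi(e):e\in[0,1]^N\}\subset[0,T]^N$. By concavity, it suffices to show that $E\sup_{f\in\mathcal F}f\cdot(e^*-\xi)\le o(N)$.

By (6), every $f\in\mathcal F$ has the form $f_i=\|v_i\|^2-v_i^TBv_i$ with $\|B\|_F^2\le TN/L^2$. The Gaussian width of $\mathcal F$ is thus at most $CN/L$. For fixed $\theta\in(0,1)$, Property 1(d) gives a $\theta\sqrt N$-net $\mathcal F_0\subset\mathcal F$ with
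$$\log|\mathcal F_0|\le CN/(\theta L)^2 .$$

For $t\in\theta\mathcal F_0\cup\{0\}$, let $O_t=(\sqrt{t_i}\,a_i+z_i'')_i$, with one fresh standard Gaussian vector $z''$. Put
$$F_t=\log\frac{P(a|\omega)}{P(a|\mathcal D,O_t)} .$$
Let $q_t$ be the density of $\mathcal N((\sqrt{t_i}m_i)_i,I)$. Bayes' rule gives
$$F_0-F_t=\tfrac12t\cdot\xi+\sum_i\sqrt{t_i}\,z_i''(a_i-m_i)+\log\frac{q_t(O_t)}{p(O_t|\mathcal D)}.\tag{10}$$
The left side has mean $I_\ell(s+t)-I_\ell(s)$. The expected maximum over $t$ of the sum is at most $C\sqrt{N\log|\mathcal F_0|}$. The exponential of the last term has mean one, so its expected maximum is at most $\log|\mathcal F_0|$. We claim that
$$E\max_{t\in\theta\mathcal F_0}(F_t-EF_t)\le C\log L\,\sqrt{N\log|\mathcal F_0|}=o(N).\tag{11}$$
Combining (9)–(11) gives
$$E\sup_{f\in\mathcal F}f\cdot(e^*-\xi)\le\theta N+\frac{\theta T^2N}{8\delta}+o(N).$$
This suffices because $\theta$ is arbitrary.

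It remains to prove (11). Define $Au=(\sum_iu_iv_{ij}\operatorname{off}(\phi_i\phi_i^H))_j$. Let $A_t$ be $A$ stacked with $\operatorname{diag}(\sqrt s)$ and $\operatorname{diag}(\sqrt t)$, and let $\zeta$ be the corresponding standard Gaussian noise. Then
$$F_t=\log\sum_{a'}P(a'|\omega)\exp\big(-\tfrac12\|A_t(a-a')\|^2-\langle\zeta,A_t(a-a')\rangle\big).$$
The matrices $A$ and $W=[w_1\cdots w_N]$ have independent columns, with $\|EAA^*\|\le T$ and $\|EWW^H\|\le TL$. Property 1(e) gives $E\|A\|^2\le C\log L$ and $E\|W\|^2\le CL$. We remove the randomness in three stages.

1. *Noise and pilots.* The gradient in $\zeta$ has norm at most $\sqrt N\|A_t\|$. With $u=a-a'$, the gradient of the exponent in $\phi_i$ is $-2u_i\sum_jv_{ij}((Au)_j+\zeta_j)\phi_i$. Thus the gradient in $\Phi$ has norm at most
$$2\sqrt N\|A\|\|W\|+2\|[\zeta_1\cdots\zeta_M]W\|_F,$$
whose mean is at most $C\sqrt{NL\log L}$. The pilot entries have variance $1/L$, so Property 1(b) gives the bound in (11) for this stage.
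2. *Activities given $\omega$.* Both $F_t+\frac12\|A_ta\|^2$ and $\frac12\|A_ta\|^2$ are convex in $a\in[0,1]^N$. After averaging over $(\zeta,\Phi)$, both are $C\sqrt N\log L$-Lipschitz. Property 1(c) applies.
3. *Side information.* The quantity $-E[F_t|\omega]$ is a mutual information. It splits into the information about $a_i$, which is at most $\log2$, and a term conditional on $a_i$ that does not depend on $\omega_i$. The bounded-differences inequality applies.

Adding the three bounds proves (11). ∎

*Proof of the lower bound in (4):* Fix $\delta>0$ and define
$$c_\ell(s)=\max_{e\in[0,1]^N}\{n_\ell\psi(e)-\tfrac12s\cdot e-\delta\|e\|^2\},\qquad G_\ell=\min_{s\ge0}\{I_\ell(s)+c_\ell(s)\}.$$
The minimum is attained in $[0,T]^N$, because $c_\ell$ is constant in $s_i$ for $s_i\ge T$. Since $n_L=0$, we have $G_L=I_L(0)$. Choosing $e_i=2\mathsf I'(s_i)$ in $c_1(s)$ shows that
$$G_1\ge\min_e\Big\{\sum_i\mathsf J(e_i)+n_1\psi(e)\Big\}-\delta N .$$
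Replacing $n_1$ by $L^2/2$ costs $O(N/L)$. It is therefore enough to prove $G_{\ell+1}\ge G_\ell-o(N/L)$.

Let $s^0\in[0,T]^N$ attain $G_{\ell+1}$, and let $e^*$ attain $c_\ell(s^0)$. By averaging, some $s=s^0+u\mathbf 1$ with $0\le u\le\sqrt\epsilon$ satisfies (8). Since $U_\ell(s^0)\ge U_\ell(s)$,
$$G_\ell\le I_\ell(s^0)+c_\ell(s^0)\le G_{\ell+1}-U_\ell(s)+\ell\psi(e^*).\tag{12}$$

The objectives at levels $\ell$ and $\ell+1$ differ uniformly by $O(N/L)$. Hence $s^0$ minimizes $I_\ell+c_\ell$ to within $O(N/L)$. For every $t\ge0$,
$$I_\ell(s+t)-I_\ell(s)\ge c_\ell(s^0)-c_\ell(s^0+t)-o(N)\ge\tfrac12t\cdot e^*-\frac{\|t\|^2}{16\delta}-o(N),$$
where the last step uses strong concavity in $e$. This is (9).

Properties 4 and 5 now give $U_\ell(s)\ge\ell\psi(e^*)-o(N/L)$. Insert this in (12), sum over $\ell$, and let $\delta\downarrow0$. This completes the proof of Theorem 1. ∎

## V. Centralized Activity Detection in Stationary Networks

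Let the user positions $x_i$ be i.i.d. uniform on the torus $\mathbb R^2/D\mathbb Z^2$, with $D$ fixed. Let $\beta_{ij}=b_j(x_i)$, where the $b_j$ are i.i.d. continuous stationary random fields, independent of the users and bounded between two positive constants. This includes path loss from uniformly placed APs, with or without bounded shadowing.

For $k\in\mathbb Z^2$, let $\kappa_k=E|\hat b_1(k)/\hat b_1(0)|^2$, where $\hat b_1(k)$ is the $k$th Fourier coefficient. We assume that, for some $c_0>0$ and $0<p<1$,
$$\#\{k:\kappa_k>t\}\sim c_0t^{-p}\qquad(t\downarrow0).\tag{13}$$

### A. Decoupling Principle

With void side information, let $m_s=P(a_1=1\mid\sqrt s\,a_1+z)$ and $m_\infty=a_1$. The error probability of this scalar channel is
$$\mathsf P(s)=(1-\lambda)\,Q\Big(\frac{\sqrt s}2+\frac{l_0}{\sqrt s}\Big)+\lambda\,Q\Big(\frac{\sqrt s}2-\frac{l_0}{\sqrt s}\Big),\qquad l_0=\log\frac{1-\lambda}\lambda,$$
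where $Q$ is the Gaussian tail function. Define
$$\mathcal V_\rho(s)=\mathsf I(s)+(1-p)\rho\Big(\frac{2p\rho}s\Big)^{p/(1-p)},\qquad s\in(0,\infty],$$
$$\rho^*=\max_{s>0}\Big(\frac s{2p}\Big)^p\Big(\frac{h_2(\lambda)-\mathsf I(s)}{1-p}\Big)^{1-p}.\tag{14}$$
Since $h_2(\lambda)-\mathsf I(s)$ decays exponentially, the maximum is attained at a finite $s_c$.

**Theorem 2** *[Decoupling Principle and Sharp Threshold]:* Consider the stationary network above, with Gaussian pilots and spectrum (13). Let $L\to\infty$, $N/(L^2\log L)\to\infty$, $N\le L^{C_0}$, and
$$\frac{\pi c_0}{2\sin\pi p}\,\frac{L^2}N\Big(\frac M{\lambda^2N}\Big)^p\to\rho\in(0,\infty).$$

(1) $I(a;Y)/N\to\min_s\mathcal V_\rho(s)$.

(2) The minimizer $s^*$ is unique for all but countably many $\rho$. Whenever it is unique, the posterior probability that user 1 is active converges in distribution to $m_{s^*}$, and $P_{\rm err}\to\mathsf P(s^*)$.

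(3) If $\rho>\rho^*$, then $P_{\rm err}\to0$. If $\rho<\rho^*$, then $\liminf P_{\rm err}\ge\mathsf P(s_c)>0$.

Thus the error probability jumps to zero when $M$ crosses
$$M^*=\lambda^2\Big(\frac{2\rho^*\sin\pi p}{\pi c_0}\Big)^{1/p}\frac{N^{1+1/p}}{L^{2/p}}.\tag{15}$$

We first show that a constant profile $e$ is asymptotically optimal in (4).

**Property 6** *[Spatial Spectrum]:* With probability tending to one, uniformly in $e\in[0,1]^N$ and $t\in[0,1]$,
$$\frac{L^2}2\psi(e)\ge\rho\sum_ie_i^p-o(N),\qquad\frac{L^2}2\psi(t\mathbf 1)\le N\rho t^p+o(N).$$

*Proof:* Put $\gamma=M/(\lambda^2N)$, which tends to infinity. By (13),
$$\sum_k\log(1+x\kappa_k)=\int_0^\infty\frac{x\,\#\{k:\kappa_k>u\}}{1+xu}\,du\sim\frac{\pi c_0}{\sin\pi p}x^p\qquad(x\to\infty).$$
Hence, uniformly in $t\in[0,1]$ by monotonicity,
$$\frac{L^2}{2N}\sum_k\log(1+t\gamma\kappa_k)\to\rho t^p.\tag{16}$$

Write $\psi(e)=\log\det(I+\mathsf E^{1/2}K\mathsf E^{1/2})$, with $\mathsf E=\operatorname{diag}(e)$ and $K=V^TV/L^2$. Bernstein's inequality gives $\tau_j=(1+o(1))\lambda N\hat b_j(0)/L$ for all $j$. Up to factors $1+o(1)$ in the semidefinite order, $K$ is therefore the sum of the outer products of the vectors $(b_j(x_i)/(\lambda N\hat b_j(0)))_i$.

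Given the users, these vectors are independent and have squared norms $O(1/N)$. The sum has mean
$$\bar K=\gamma F\operatorname{diag}(\kappa)F^H,\qquad F_{ik}=N^{-1/2}\exp(2\pi\mathrm i\,k\cdot x_i/D).$$
Apply Property 1(e) after whitening by $\bar K+L^{-2}I$. Since $L^2\log N/N\to0$, we obtain
$$\pm(K-\bar K)\preceq o(1)(\bar K+L^{-2}I).$$
Replacing $K$ by $\bar K$ thus changes $\psi$ by a factor $1+o(1)$ and an additive $o(N/L^2)$. The columns of $F$ are unit vectors, so Hadamard's inequality and (16) give the upper bound.

For the lower bound, fix $\epsilon>0$. Keep the set $\Omega$ of modes with $\gamma\kappa_k>\epsilon$, and put $\Lambda_k=\min(\gamma\kappa_k,1/\epsilon)$. By (13), this truncation changes the left side of (16) by $O(\epsilon^{1-p}+\epsilon^p)$. Moreover, $\bar K\succeq K':=F_\Omega\Lambda F_\Omega^H$.

Since $|\Omega|=O(N/L^2)$, Property 1(e) gives $\|H-I\|\to0$ for $H=F_\Omega^HF_\Omega$. Consequently,
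$$\log(I+tK')=F_\Omega H^{-1/2}\log(I+tH^{1/2}\Lambda H^{1/2})H^{-1/2}F_\Omega^H$$
has every diagonal entry equal to $N^{-1}\sum_{k\in\Omega}\log(1+t\Lambda_k)+o(L^{-2})$, uniformly in $t\in[0,1]$.

Finally, use $\log x=\int_0^\infty(\exp(-u)-\exp(-ux))\,du/u$ and apply Property 1(f) to $-u\mathsf E^{-1}$ and $-uK'$. For positive $e$, and then for all $e$ by continuity,
$$\log\det(I+\mathsf E^{1/2}K'\mathsf E^{1/2})\ge\sum_i[\log(I+e_iK')]_{ii}.$$
Now (16) and $\epsilon\downarrow0$ give the lower bound. ∎

*Proof of Theorem 2:* Condition (A1) holds because $v_{ij}=O(L/N)$, and Property 6 gives (A2). By Theorem 1, for any fixed side channel,
$$\frac1NI(a;Y,\omega)\to\min_{e\in[0,1]}\{\mathsf J(e)+\rho e^p\}.\tag{17}$$
Substitute $\rho e^p=\inf_{s>0}\{se/2+(1-p)\rho(2p\rho/s)^{p/(1-p)}\}$ and use (3). This proves part (1).

Comparing the potentials at $\rho_1<\rho_2$ shows that every minimizer at $\rho_1$ is at most every minimizer at $\rho_2$. So uniqueness fails for at most countably many $\rho$.

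To identify the posterior, we differentiate with respect to side information, as in the area theorem [23]. Fix $u\in(0,1)$. With probability $t$, let $\omega_i$ be $a_i$ times an independent Bernoulli$(u)$ variable, and otherwise let it be an erasure. An unerased output carries information $\varphi(x)=h_2(ux)-xh_2(u)$ about a Bernoulli$(x)$ input. The function $\varphi$ is concave.

Let $\mathcal I_N(t)=I(a;Y,\omega)/N$. By exchangeability, $\mathcal I_N'(t)=E\varphi(m^{N,t})$, where $m^{N,t}$ is the posterior of $a_1$ given $Y,\omega_2,\dots,\omega_N$. By (17),
$$\mathcal I_N(t)\to\mathcal I_\rho(t):=\min_s\{\mathcal V_\rho(s)+tE\varphi(m_s)\}.$$
Write $m=m^{N,0}$. Jensen's inequality gives $\mathcal I_N'\le E\varphi(m)$. When $s^*$ is unique, it follows that
$$\liminf E\varphi(m)\ge\lim_{t\downarrow0}\frac{\mathcal I_\rho(t)-\mathcal I_\rho(0)}t=E\varphi(m_{s^*}).$$

For the reverse inequality, fix $t<1/2$ and take $N'=\lceil(1+2t)N\rceil$ users, with the same $L$ and $M$. This network has parameter $\rho'=\rho(1+2t)^{-1-p}$. At every level $t'\le t$, with probability tending to one, at least $N-1$ users other than user 1 are erased. Keep $N-1$ of them and user 1, and reveal the activities and channels of all others. After subtraction, what remains is the original network.

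Hence $\mathcal I_{N'}'(t')\ge E\varphi(m)-o(1)$, uniformly in $t'\le t$. For any minimizer $s'$ of $\mathcal V_{\rho'}$,
$$\limsup E\varphi(m)\le\frac{\mathcal I_{\rho'}(t)-\mathcal I_{\rho'}(0)}t\le E\varphi(m_{s'}).$$
As $t\downarrow0$, uniqueness forces $s'\to s^*$. Thus $E\varphi(m)\to E\varphi(m_{s^*})$ for every $u$.

We have $Em=\lambda$ and
$$h_2(ux)=ux(1-\log u-\log x)-\sum_{k\ge2}\frac{(ux)^k}{k(k-1)} .$$
So every subsequential limit of $m$ has the moments of $m_{s^*}$. Since $P_{\rm err}=E\min(m,1-m)$, part (2) follows.

For $\rho>\rho^*$, (14) says that $s=\infty$ is the unique minimizer. At $\rho^*$, the point $s_c$ is a minimizer, so all minimizers for smaller $\rho$ are at most $s_c$. Part (3) follows from part (2) and the monotonicity of $P_{\rm err}$ in $M$. ∎

### B. Bounded Path Loss

Let $b(x)=\min(|x|^{-\alpha},d_0^{-\alpha})$ with $\alpha>2$, as in [1]. Place the APs at i.i.d. uniform points $u_j$, and wrap around by setting $b_j(x)=\sum_{n\in\mathbb Z^2}b(x-u_j+Dn)$.

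The planar Fourier transform satisfies $\hat b(0)=\pi\alpha d_0^{2-\alpha}/(\alpha-2)$. At radial frequency $\nu$, integration by parts with the Bessel functions $J_0,J_1$ gives
$$\hat b(\nu)=\frac{2\pi\alpha}\nu\int_{d_0}^\infty r^{-\alpha}J_1(\nu r)\,dr=\frac{2\pi\alpha}{d_0^{\alpha}\nu^2}J_0(\nu d_0)+O(\nu^{-7/2}).\tag{18}$$
With $t_k=2\pi d_0|k|/D$, it follows that
$$\kappa_k=\frac8\pi(\alpha-2)^2\,t_k^{-5}\big(\cos^2(t_k-\pi/4)+O(1/t_k)\big).$$

The numbers $t_k$ with $|k|\le n$ become equidistributed modulo $\pi$. Indeed, where $|k_2|\ge\epsilon n$, the second derivative of $|k|$ in $k_1$ has order $1/n$. Van der Corput's second-derivative test [24] bounds each Weyl sum along such a line by $O(\sqrt n)$.

The mean of $|\cos|^{4/5}$ is $\Gamma(9/10)/(\sqrt\pi\,\Gamma(7/5))$. Counting lattice points therefore gives (13) with
$$p=\frac25,\qquad c_0=\frac{D^2}{4\pi d_0^2}\Big(\frac{8(\alpha-2)^2}\pi\Big)^{2/5}\frac{\Gamma(9/10)}{\sqrt\pi\,\Gamma(7/5)} .$$
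The sharp threshold (15) becomes
$$M^*=\lambda^2\Big(\frac{2\rho^*\sin(2\pi/5)}{\pi c_0}\Big)^{5/2}\frac{N^{7/2}}{L^5}.\tag{19}$$

**Remark 3:** The constant in (19) is attained by the posterior detector. We do not claim that an efficient algorithm attains it. The next section attains the same order efficiently in a circular area.

## VI. Activity Detection in a Circular Area

We now take the geometry of [1]. Users $x_i$ and APs $u_j$ are i.i.d. uniform in a disc of radius $R$, and $\beta_{ij}=b(x_i-u_j)$.

**Theorem 3** *[Densification Law]:* Fix $\alpha>2$ and $0<d_0<R$. Let $N\to\infty$ with $2\le L\le\sqrt N$, where $L$ may stay bounded.

(1) If $ML^5/N^{7/2}\to0$, then $I(a;Y)=o(N)$ and $P_{\rm err}\to\min(\lambda,1-\lambda)$. This holds for all pilots of any powers, even if they are chosen from the positions of all users and APs.

(2) If $ML^5/N^{7/2}\to\infty$, then with Gaussian pilots the distributed detector (21) has vanishing error probability.

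### A. Converse for Arbitrary Pilots

*Proof of part (1):* Fix the positions and the pilots, and let $\beta_-=(2R)^{-\alpha}$. Reveal each activity independently with probability $\delta$. Let $\mathcal S$ be the set of revealed active users, and put
$$\Sigma_0=\sigma_0^2I+\beta_-\sum_{i\in\mathcal S}\phi_i\phi_i^H .$$
Let $\varrho_i=\phi_i^H\Sigma_0^{-1}\phi_i$, computed with user $i$ omitted from $\Sigma_0$.

We use the uniform-sampling argument of [25]. The Sherman–Morrison formula gives $\sum_{i\in\mathcal S}\beta_-\varrho_i/(1+\beta_-\varrho_i)\le L$. Since $\varrho_i$ is independent of the event $i\in\mathcal S$,
$$\sum_iE\frac{\beta_-\varrho_i}{1+\beta_-\varrho_i}\le\frac L{\delta\lambda}.$$
As $L/N\to0$, on average at most $\delta N$ unrevealed users have $\varrho_i>C_\delta L/N$. Reveal these users too. The revealed information is at most $2\delta N$, and the activities in the remaining set $\mathcal U$ are still i.i.d. We condition on everything revealed.

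For $u\in\mathbb R^{\mathcal U}$, define
$$Au=\Big(\sum_{i\in\mathcal U}u_i\beta_{ij}\Sigma_0^{-1/2}\phi_i\phi_i^H\Sigma_0^{-1/2}\Big)_j .$$
The symmetrized divergence between $\mathcal{CN}(0,\Sigma)$ and $\mathcal{CN}(0,\Sigma')$ is $\operatorname{tr}[\Sigma'^{-1}(\Sigma-\Sigma')\Sigma^{-1}(\Sigma-\Sigma')]$. Since every $\Sigma_j(a)\succeq\Sigma_0$,
$$D_{\rm KL}(P_{Y|a}\|P_{Y|a'})\le\|A(a-a')\|^2 .$$

Let $O$ be $Aa$ plus standard Gaussian noise, and let $a'$ be a posterior sample given $O$. Convexity of divergence and the I-MMSE identity give
$$I(a;Y)\le I(a;O)+E\|A(a-a')\|^2=I(a;O)+2\operatorname{mmse}(Aa|O)\le5I(a;O).$$
Group $O$ into $L^2$ real vectors of length $M$, and put $\beta_i=(\beta_{ij})_j$. The Gaussian entropy bound and concavity give
$$I(a;O)\le\frac{L^2}2\log\det\Big(I+L^{-2}\sum_{i\in\mathcal U}\varrho_i^2\beta_i\beta_i^T\Big)\le\frac{L^2}2\log\det\Big(I+\frac{C_\delta^2}{N^2}\sum_i\beta_i\beta_i^T\Big).$$

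Multiply $b$ by a smooth cutoff that equals one on $|x|\le2R$ and is supported in $|x|<3R$. Regard the result as a function on a torus of side $6R$. By (18), its Fourier coefficients satisfy $|\tilde b_k|^2\le C(1+|k|)^{-5}$.

Write the last determinant in its $N\times N$ form and apply Jensen's inequality to the AP positions. Their density is at most a constant times the uniform density on the torus. Parseval's identity and Hadamard's inequality then give, for the original unconditioned model,
$$I(a;Y)\le2\delta N+\frac52L^2\sum_{k\in\mathbb Z^2}\log\Big(1+C_\delta'\frac MN|\tilde b_k|^2\Big)\le2\delta N+C_\delta''L^2\Big(\frac MN\Big)^{2/5}.\tag{20}$$
The last term is $o(N)$, and $\delta$ is arbitrary. Since $\sum_iI(a_i;Y)\le I(a;Y)$, Pinsker's inequality gives the claim about $P_{\rm err}$. ∎

### B. Distributed Activity Detection

Let $\nu=(M/N)^{1/5}$, which tends to infinity under the assumption of part (2). Fix user $i$. Use polar coordinates $(r,\vartheta)$ about $x_i$, with $\vartheta=0$ pointing to the center of the disc.

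Choose a nonzero smooth $\chi\ge0$ supported in $|\vartheta|\le\pi/3$, and a smooth $\zeta$ supported in $[-1,1]$ with $\zeta''(0)\ne0$. With $\nabla^2$ the Laplacian, put
$$G=\chi(\vartheta)\,\zeta(\nu(r-d_0)),\qquad g=\nu^{-4}\nabla^2\nabla^2G .$$
For large $\nu$, the support of $g$ lies in the disc. Let $B=\operatorname{off}(\phi_i\phi_i^H)/\|\operatorname{off}(\phi_i\phi_i^H)\|_F^2$ and $\Gamma_k=\sum_jg(u_j)\beta_{kj}$.

Each AP in this thin arc reports the real number $y_j^HBy_j$. The CPU declares user $i$ active if
$$\frac1{\Gamma_i}\sum_jg(u_j)\,y_j^HBy_j>\frac12 .\tag{21}$$

*Proof of part (2):* The weights satisfy
$$\|g\|_2^2\le C\nu^{-1},\qquad|(b*g)(x_i)|\asymp\nu^{-2},\qquad\|b*g\|_2^2\le C\nu^{-6}.\tag{22}$$

The first bound holds because $g$ is bounded and its support has area $O(1/\nu)$.

For the second, $\nabla^2b$ is a bounded function plus $-\alpha d_0^{-\alpha-1}$ times arc length on the circle $r=d_0$. On this circle, $\nabla^2G=\nu^2\zeta''(0)\chi+O(\nu)$. Also $\|\nabla^2G\|_1=O(\nu)$. Moving one Laplacian onto $b$ proves the estimate.

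For the third, (18) and Parseval's identity give
$$\|b*g\|_2^2\le C\nu^{-8}\int|k|^3|\hat G(k)|^2dk\le C\nu^{-8}\|\nabla G\|_2\|\nabla^2G\|_2\le C\nu^{-6}.$$

Given the user positions, $\Gamma_k$ has mean $M(b*g)(x_k)/(\pi R^2)$ and variance $O(M/\nu)$. Since $M=N\nu^5$, (22) shows that $|\Gamma_i|\asymp M\nu^{-2}$ with probability tending to one. It also gives $E\Gamma_k^2\le CM^2\nu^{-6}$ for $k\ne i$.

We have $\operatorname{tr}B=0$ and $\phi_i^HB\phi_i=1$. Moreover, $\|B\|_F=O_P(1)$ uniformly in $L\ge2$. Given the activities, pilots and positions, the sum in (21) has mean
$$a_i\Gamma_i+\sum_{k\ne i}a_k\Gamma_k\,\phi_k^HB\phi_k .$$
Given $\phi_i$, the forms $\phi_k^HB\phi_k$ are independent and centered, with variance $\|B\|_F^2/L^2$. The square of the interference term is therefore $O_P(NM^2\nu^{-6}/L^2)$.

Since $\max_j\|\Sigma_j\|\le\sigma_0^2+d_0^{-\alpha}\|\Phi\|^2=O_P(N/L)$, the conditional variance of the sum is
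$$\sum_jg(u_j)^2\operatorname{tr}\big((B\Sigma_j)^2\big)=O_P\Big(\frac{N^2M}{L^2\nu}\Big)=O_P\Big(\frac{NM^2\nu^{-6}}{L^2}\Big).$$
After division by $\Gamma_i$, the statistic in (21) equals
$$a_i+O_P\Big(\frac{\sqrt N}{L\nu}\Big)=a_i+O_P\bigg(\Big(\frac{N^{7/2}}{ML^5}\Big)^{1/5}\bigg)=a_i+o_P(1).\qquad∎$$

## VII. Extensions to Other Propagation Laws

The exponent in (19) does not depend on $\alpha$. It comes from the corner of the path loss at $d_0$, which the signed weights in (21) use to separate nearby users. Other degrees of smoothness give other laws.

Rougher gains lower the cost. Suppose a field as in Section V has $\kappa_k\sim c|k|^{-3}$, the decay associated with exponentially correlated shadowing. Then $p=2/3$, and Theorem 2 gives a sharp threshold proportional to $N^{5/2}/L^3$.

Smooth gains remove the polynomial benefit of densification. Consider $b(x)=(|x|^2+H_0^2)^{-\alpha/2}$ in the disc, which describes APs at a fixed height $H_0>0$. The first inequality in (20) still holds, and $\tilde b_k$ now decays faster than any power. The sum in (20) is then $O((M/N)^{\epsilon'})$ for every $\epsilon'\in(0,1)$. Consequently, if $N\ge L^{2+\epsilon}$ for some $\epsilon>0$ and $M$ is polynomial in $N$, no pilots and no detector beat guessing asymptotically.

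## VIII. Conclusion

In this paper, we have determined the mutual information of overloaded cell-free networks with Gaussian pilots under conditions (A1) and (A2). For stationary networks with a power-law spectrum and $N\gg L^2\log L$, we have derived a decoupling principle for optimal joint detection and the exact threshold on the number of APs. For the bounded path loss in a circular area, we have shown that the order $N^{7/2}/L^5$ is necessary for all pilot designs and sufficient for a simple distributed detector when $2\le L\le\sqrt N$. With known gains, a fixed area can therefore support far more than $L^2$ users, at a cost in APs set by the spatial roughness of the large-scale fading. The sharp constant for the circular area, and an efficient detector attaining (15), remain open.

## References

[1] M. Guo and M. C. Gursoy, "Joint activity detection and channel estimation in cell-free massive MIMO networks with massive connectivity," arXiv:2112.13013.

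[2] L. Liu and W. Yu, "Massive connectivity with massive MIMO—Part I: Device activity detection and channel estimation," *IEEE Trans. Signal Process.*, 2018.

[3] J. Bai and E. G. Larsson, "Activity detection in distributed MIMO: Distributed AMP via likelihood ratio fusion," arXiv:2208.03070.

[4] B. Çakmak, E. Gkiouzepi, M. Opper, and G. Caire, "Joint message detection and channel estimation for unsourced random access in cell-free user-centric wireless networks," arXiv:2304.12290.

[5] A. Fengler, S. Haghighatshoar, P. Jung, and G. Caire, "Non-Bayesian activity detection, large-scale fading coefficient estimation, and unsourced random access with a massive MIMO receiver," arXiv:1910.11266.

[6] Z. Chen, F. Sohrabi, and W. Yu, "Sparse activity detection in multi-cell massive MIMO exploiting channel large-scale fading," arXiv:2103.00782.

[7] Z. Wang, Y.-F. Liu, Z. Wang, and W. Yu, "Covariance-based activity detection in cooperative multi-cell massive MIMO: Scaling law and efficient algorithms," arXiv:2311.15299.

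[8] U. K. Ganesan, E. Björnson, and E. G. Larsson, "Clustering-based activity detection algorithms for grant-free random access in cell-free massive MIMO," arXiv:2111.15378.

[9] T. Tanaka, "A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors," *IEEE Trans. Inf. Theory*, 2002.

[10] D. Guo and S. Verdú, "Randomly spread CDMA: Asymptotics via statistical physics," *IEEE Trans. Inf. Theory*, 2005.

[11] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact," *IEEE Trans. Inf. Theory*, 2019.

[12] J. Barbier, N. Macris, M. Dia, and F. Krzakala, "Mutual information and optimality of approximate message-passing in random linear estimation," arXiv:1701.05823.

[13] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

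[14] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[15] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math. 1206. Springer, 1986.

[16] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[17] R. Y. Chen, A. Gittens, and J. A. Tropp, "The masked sample covariance estimator: An analysis using matrix concentration inequalities," *Inf. Inference*, 2012.

[18] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[19] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[20] H.-B. Chen, J.-C. Mourrat, and J. Xia, "Statistical inference of finite-rank tensors," *Ann. H. Lebesgue*, 2022.

[21] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

[22] I. Nourdin, G. Peccati, and F. G. Viens, "Comparison inequalities on Wiener space," *Stochastic Process. Appl.*, 2014.

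[23] C. Méasson, A. Montanari, T. J. Richardson, and R. Urbanke, "The generalized area theorem and some of its consequences," *IEEE Trans. Inf. Theory*, 2009.

[24] S. W. Graham and G. Kolesnik, *Van der Corput's Method of Exponential Sums*. Cambridge Univ. Press, 1991.

[25] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," in *Proc. ITCS*, 2015.
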